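\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\DG}{\mathrm{DG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Asymptotic Optimality of Degree Greedy among Myopic Algorithms for Independent Sets in Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential algorithm builds an independent set by repeatedly selecting a node and removing it together with its neighbors. We call it myopic if its choices may depend on the degrees and on the whole past exploration, but not otherwise on the edges among the remaining nodes. Particular rules of this kind have been analyzed and compared for decades. We ask which one is best. On the configuration model, for any degree distribution with finite second moment, we prove that no myopic algorithm improves on the minimum-degree rule by more than $o(n)$ nodes. This covers Erd\H{o}s-R\'enyi and random regular graphs of every fixed mean degree. We then show that one additional move changes the answer. On Erd\H{o}s-R\'enyi graphs of any fixed mean degree $\lambda>e$, discarding a small set of high-degree nodes at the right moment enlarges the output by a linear amount. In particular the minimum-degree rule is strictly sub-optimal for all $\lambda>e$, as had been conjectured, and so is every other myopic algorithm.
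\end{abstract}

\section{Introduction}

Greedy heuristics are the usual first approach to a hard optimization problem, and the baseline against which other solvers are judged. Their design comes down to a rule for making the next irrevocable decision. The rule is normally chosen on intuition, and it is seldom known whether the same information could have been put to better use.

We study this question for the \emph{maximum independent set} (MIS) problem. Write $\sigma(G)$ for the largest number of pairwise non-adjacent nodes in a graph $G$, and $\sigma_{\mathcal A}(G)$ for the number found by an algorithm $\mathcal A$. Their quotient $\mathcal P_{\mathcal A}(G)=\sigma_{\mathcal A}(G)/\sigma(G)$ is the \emph{performance ratio}. On the Erd\H{o}s-R\'enyi graph $G(n,\lambda/n)$, the best ratio available to local algorithms tends to $1/2$ when $n\to\infty$ and then $\lambda\to\infty$ \cite{RV}. Umar, Barbier, Jonckheere and S\'aenz \cite{UBJS} observed that this limit is approached slowly, so that the choice of rule matters over a wide range of $\lambda$. They compare static degree greedy (SDG), which selects a node of least original degree, with dynamic degree greedy (DG), which selects a node of least degree in the remaining graph. DG does better in their simulations.

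These are two members of a large family. A rule could combine original and current degrees, follow the degree distribution of the remaining graph, or plan ahead. For example, it could select a node of larger degree now and keep the nodes of small degree, which are less likely to be blocked, for later. Can any such rule beat DG?

The answer is known to be negative in an easy regime. Selecting a node of degree at most one is never a mistake, and DG finds an asymptotically maximum independent set when such selections essentially exhaust the graph. This happens on $G(n,\lambda/n)$ for $\lambda<e$ \cite{KS,AFP}, and on the configuration models identified by Jonckheere and S\'aenz \cite{JS}. Outside this regime, the results we know evaluate rules fixed in advance. They include the degree-blind rule \cite{BJL}, DG on regular graphs \cite{FS,W}, SDG \cite{UBJS}, and rules with degree-dependent selection weights, which can approximate DG \cite{Weigt,BJLS}. The idea of optimizing over a whole class of rules with restricted information, and the word \emph{myopic}, are taken from the work of Achlioptas and Sorkin on random $3$-SAT \cite{AS}.

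In this paper we show that DG is asymptotically the best myopic algorithm on every configuration model whose degree distribution converges together with its second moment. The result holds whether or not DG comes close to $\sigma(G)$, and the competing rule may use unlimited memory and computation. We also show that, on $G(n,\lambda/n)$ with $\lambda>e$, DG is strictly improved by an algorithm that reads only degrees but may discard nodes. This proves the conjecture, recorded in \cite{UBJS}, that DG is strictly sub-optimal for every $\lambda>e$.

Section~\ref{sec:alg} defines myopic algorithms and states the optimality result (Theorem~\ref{thm:opt}). Section~\ref{sec:disc} explains its mechanism and some consequences. Section~\ref{sec:discard} treats discarding (Theorem~\ref{thm:discard}). The proofs are in the appendices.

\section{Myopic algorithms for MIS and their asymptotic analysis}\label{sec:alg}

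\subsection{Sequential algorithms on the configuration model}

The configuration model $\mathrm{CM}_n(d_n)$ gives each of $n$ nodes the number of half-edges prescribed by the sequence $d_n$, and pairs all half-edges uniformly. A loop adds two to the degree and is otherwise ignored. We assume:
\begin{itemize}
\item[(A)] The empirical distribution of $d_n$ converges to a law $(p_k)_{k\ge0}$ of mean $\lambda>0$, and its second moment converges to $\sum_k k^2p_k<\infty$.
\end{itemize}
We write $\pi_k=kp_k/\lambda$ for the size-biased degree law.

A sequential algorithm maintains a set $\mathcal U$ of \emph{unexplored} nodes, initially all of them. At each step it selects a node of $\mathcal U$, which becomes \emph{active}. The neighbors of this node in $\mathcal U$ become \emph{blocked}, and all these nodes leave $\mathcal U$. When $\mathcal U$ is empty, the active nodes are returned. The \emph{current degree} of an unexplored node is its degree in $G[\mathcal U]$.

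\paragraph{Myopic algorithms.} A sequential algorithm is \emph{myopic} if each selection is a function of the labeled degree sequence, the previous selections, all edges with at least one endpoint outside $\mathcal U$, and independent randomness. The function is arbitrary and may depend on $n$. Thus the algorithm knows the current degree of every node, and how that degree evolved, but not how the remaining half-edges are paired. The degree-blind rule, SDG, DG and the degree-weighted rules mentioned above are all myopic. For DG we allow any myopic way of breaking ties.

\subsection{Asymptotic performance of myopic algorithms}

The optimal value is expressed through a deterministic recursion. Fix a degree cutoff $\Delta\ge2$ and a step size $0<\delta\le1/(2\Delta)$. Vectors are indexed by $1,\dots,\Delta$, and coordinates outside this range are zero. Let $\mathcal S$ be the set of probability vectors. For $q\in\mathcal S$, $z\in\mathbb R^\Delta$ and $\theta\in[0,1]$, put
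\[
m(q)=\sum_k kq_k,\qquad \theta(q)=\frac1{m(q)},\qquad Q_i(z)=\sum_{k\le i}z_k,\qquad (L_\theta z)_k=-kz_k+(1-\theta)kz_{k+1}.
\]
The vector $\tilde q=q+\delta L_{\theta(q)}q$ is non-negative and has total mass $1-2\delta+\delta\theta(q)$. Remove mass $\delta\theta(q)$ from it, starting at the lowest coordinate, and normalize. This defines $Tq\in\mathcal S$:
\begin{equation}\label{eq:T}
Q_i(Tq)=\frac{[\,Q_i(\tilde q)-\delta\theta(q)\,]_+}{1-2\delta},\qquad 1\le i\le\Delta .
\end{equation}
Finally, set
\begin{equation}\label{eq:J}
J(q)=J_{\Delta,\delta}(q)=\sum_{r\ge0}\delta(1-2\delta)^r\,\theta(T^rq).
\end{equation}

Here $q$ represents the size-biased degree law of the remaining graph. One application of $T$ corresponds to running DG until a fraction $2\delta$ of the remaining edges has been revealed. A proportion $\theta(q)$ of these edges join an active node to a node that it blocks. So $J$ counts blocked nodes per initial half-edge. Let $\bar\pi\in\mathcal S$ be the law of $\min(D,\Delta)$, where $D$ has law $\pi$.

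\begin{theorem}\label{thm:opt}
Let $G\sim\mathrm{CM}_n(d_n)$ satisfy {\rm(A)}. The limit $\beta(\pi)=\lim_{\Delta\to\infty}\lim_{\delta\to0}J_{\Delta,\delta}(\bar\pi)$ exists. With $\rho_{\DG}=1-\lambda\beta(\pi)$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] $\sigma_{\DG}(G)/n\xrightarrow{\proba}\rho_{\DG}$.
\item[(ii)] For every myopic algorithm $\mathcal A$ and every $\eta>0$,
\[
\proba\big(\sigma_{\mathcal A}(G)>(\rho_{\DG}+\eta)n\big)\longrightarrow0 .
\]
\end{enumerate}
Both statements also hold for a uniform simple graph with degrees $d_n$, and for $G(n,\lambda/n)$ with fixed $\lambda>0$ and $p=\mathrm{Poisson}(\lambda)$.
\end{theorem}

Part (ii) is our main result. The two parts are proved together in Appendix~\ref{app:limit}.

\section{Discussion of the results for myopic algorithms}\label{sec:disc}

\subsection{Why the minimum degree is the right choice}

Compare two rules started from the same state, after they have revealed the same small fraction of the edges. To first order they have blocked the same number of nodes, and the nodes they have selected have the same total degree. They differ only in the degree classes from which those nodes came. DG takes them from the lowest classes, so it leaves the stochastically largest size-biased law. What has to be shown is that a larger law is always better for the rest of the run.

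\begin{proposition}\label{prop:mono}
For each $\Delta$ there is $\delta_0(\Delta)>0$ such that, for $\delta\le\delta_0(\Delta)$ and all $q,q'\in\mathcal S$,
\[
J(q)-J(q')\le\max_i\,[\,Q_i(q)-Q_i(q')\,]_+ .
\]
\end{proposition}

The obvious induction fails, because $T$ does not preserve the stochastic order. For example, $q=(\frac12,0,0,\frac12)$ dominates $q'=(\frac12,0,\frac12,0)$, yet $Q_1(Tq)>Q_1(Tq')$. In Appendix~\ref{app:mono} we instead propagate a vector of marginal costs backwards along the trajectory, as in the adjoint method of optimal control \cite{Pon}. A suitable normalization of this vector cancels the contribution of the nonlinear term $\theta(q)$. A commutation identity then shows that the vector stays non-negative and non-increasing in the degree. We never need to know which degree classes DG visits, which is why the argument applies to all degree laws.

\subsection{Consequences}

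Theorem~\ref{thm:opt} shows that, under (A), the limiting density of SDG is a lower bound for that of DG. This justifies its use as a baseline in \cite{UBJS}.

The theorem also turns any evaluation of DG into a barrier for the whole class. For cubic graphs, start the recursion at $(0,0,1)$. When $q_1=0$ we have $(m-1)q_2=1-q_3^2\le1$, so the first coordinate remains zero. The third coordinate after $r$ steps is $((1-3\delta)/(1-2\delta))^r$. Hence
\[
\beta=\int_0^\infty\frac{e^{-2t}}{2+e^{-t}}\,dt=1-2\ln\tfrac32,\qquad \rho_{\DG}=6\ln\tfrac32-2\approx0.4328 .
\]
This is the value of Frieze and Suen \cite{FS}, and no myopic algorithm exceeds it. Local algorithms that inspect the remaining graph reach about $0.445$ \cite{Cs}, so the restriction on information is needed.

Finally, Wu, Zhao and Arora \cite{WZA} found that a trained sequential solver mostly selects nodes of minimum degree and performs much like DG. Such a solver sees the remaining graph, so Theorem~\ref{thm:opt} does not bound its performance. The theorem does show that no selection policy based only on degrees and on the past exploration can gain a linear number of nodes over DG on these ensembles.

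\section{Beyond selection rules: the effect of discarding nodes}\label{sec:discard}

A sequential algorithm removes a node only by activating or blocking it. We now keep the same kind of information and allow one more move, which is to delete a node outright and update the degrees.

\paragraph{Degree greedy with discarding (DGD).} The algorithm has an integer parameter $K$ and a real parameter $\varepsilon>0$.
\begin{enumerate}
\item Run DG as long as some node has current degree at most one. The remaining graph is the \emph{Karp-Sipser core}. Let $M$ be its number of half-edges.
\item Delete $\lfloor\varepsilon M/K\rfloor$ nodes chosen uniformly among those of degree $K$ in the core, or all of them if there are fewer.
\item Run DG on what is left.
\end{enumerate}

\begin{theorem}\label{thm:discard}
For every fixed $\lambda>e$ there are $K$, $\varepsilon>0$ and $\gamma>0$ such that, for $G\sim G(n,\lambda/n)$,
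\[
\sigma_{\mathrm{DGD}}(G)/n\xrightarrow{\proba}\rho_{\DG}+\gamma .
\]
Consequently, every myopic algorithm $\mathcal A$, including DG, has $\mathcal P_{\mathcal A}(G)\le1-\gamma/2$ with probability tending to one.
\end{theorem}

The intuition is that a node of very large degree will almost certainly be blocked, so little is lost by deleting it. While it is present, it makes its neighbors of degree two look more costly than they are. Deleting it shows at once that they can be treated as leaves. The proof, in Appendix~\ref{app:discard}, measures both effects using the marginal costs constructed for Proposition~\ref{prop:mono}.

\section{Conclusion}

On sparse random graphs satisfying (A), the minimum-degree rule is the best myopic selection rule up to $o(n)$ nodes. On Erd\H{o}s-R\'enyi graphs, Theorem~\ref{thm:discard} and the results of \cite{KS,AFP,JS} show that $\lambda=e$ is the threshold at which the whole class ceases to find asymptotically maximum independent sets. Above it, even the degree information is not fully exploited by selection alone. We have not estimated the gain $\gamma$, and the best policy that may both select and discard nodes remains to be determined.

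\appendix

\section{Monotonicity of the limiting cost}\label{app:mono}

Constants in $O_\Delta(\cdot)$ depend only on $\Delta$. Let $s=s(q)=\tilde q-(1-2\delta)Tq$ be the mass removed in \eqref{eq:T}, and let $j=j(q)$ be the least index with $Q_j(\tilde q)\ge\delta\theta(q)$. Then $s$ is supported on $\{k\le j\}$ and $Tq$ on $\{k\ge j\}$. Since $s$ is the lowest part of $\tilde q$, its normalized mean is at most that of $\tilde q$. Also $\sum_k k\tilde q_k\le m(q)$. Therefore
\begin{equation}\label{eq:smean}
\sum_k ks_k\le\delta\theta(q)\,\frac{m(q)}{1-2\delta}=\frac{\delta}{1-2\delta}.
\end{equation}

Let $J_t$ be the sum of the first $t$ terms of \eqref{eq:J}, so that
\[
J_0=0,\qquad J_t(q)=\delta\theta(q)+(1-2\delta)J_{t-1}(Tq).
\]
The map $T$ is Lipschitz, each $J_t$ is continuous, $J_t\to J$, and $0\le J\le1/2$.

The transpose $A_\theta$ of $I+\delta L_\theta$ is given by
\[
(A_\theta x)_k=(1-\delta k)x_k+\delta(1-\theta)(k-1)x_{k-1}.
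\]
It preserves the cone $\mathcal C=\{x:x_1\ge\dots\ge x_\Delta\ge0\}$. Indeed, its entries are non-negative, and for $k<\Delta$,
\[
(A_\theta x)_k-(A_\theta x)_{k+1}=(1-\delta(k+1))(x_k-x_{k+1})+\delta(1-\theta)(k-1)(x_{k-1}-x_k)+\delta\theta x_k .
\]

Define
\[
B(x,z)=\sum_k kx_kz_{k+1},\qquad N(x,q)=x_1+B(x,q).
\]
The function $N(\cdot,q)$ is linear with non-negative coefficients, and $N(\mathbf 1,q)=m(q)$. We will use the commutation identity
\begin{equation}\label{eq:comm}
B(A_\theta x,q)=B(x,q+\delta L_\theta q)+\delta B(x,q).
\end{equation}
Both sides equal $\sum_k kx_k\big[(1-\delta k)q_{k+1}+\delta(1-\theta)(k+1)q_{k+2}\big]$.

We now define the marginal costs $x^t(q)$. Let $x^0(q)=0$. For $t\ge1$, put $x^+=x^{t-1}(Tq)$ and
\begin{equation}\label{eq:adj}
y=A_{\theta(Tq)}x^+,\qquad \hat y_k=y_{\max(k,j(q))},\qquad \kappa=\theta(q)\big(1-N(\hat y,q)\big),\qquad x^t(q)=\hat y+\kappa\mathbf 1 .
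\end{equation}
The choice of $\kappa$ gives $N(x^t(q),q)=1$ for all $t\ge1$.

\begin{lemma}\label{lem:adj}
There is $\delta_0(\Delta)>0$ such that, for $\delta\le\delta_0(\Delta)$, all $t\ge0$ and all $q\in\mathcal S$, the vector $x=x^t(q)$ lies in $\mathcal C\cap[0,1]^\Delta$ and
\begin{equation}\label{eq:sub}
J_t(q')-J_t(q)\ge\ip{A_{\theta(q)}x}{q'-q}-o(\|q'-q\|)\qquad\text{as }q'\to q\text{ in }\mathcal S .
\end{equation}
\end{lemma}

\begin{proof}
The case $t=0$ is trivial. Assume the lemma for $t-1$. Use the notation of \eqref{eq:adj} and write $\theta=\theta(q)$.

\emph{The cone condition.} We have $y\in\mathcal C$, so $\hat y\in\mathcal C$ and $\hat y\le y$. It suffices to prove $\kappa\ge0$, since then $x\in\mathcal C$ and $x_1\le N(x,q)=1$. By \eqref{eq:comm} and $\tilde q=(1-2\delta)Tq+s$,
\[
N(A_\theta x^+,q)=(1-\delta)x_1^++(1-2\delta)B(x^+,Tq)+B(x^+,s)+\delta B(x^+,q).
\]
Since $x^+\in[0,1]^\Delta$ and $\|Tq-q\|=O_\Delta(\delta)$, we may replace $\theta$ by $\theta(Tq)$ on the left, and $q$ by $Tq$ in the last term, at a cost $O_\Delta(\delta^2)$. This gives
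\begin{equation}\label{eq:N}
N(y,q)=(1-\delta)N(x^+,Tq)+B(x^+,s)+O_\Delta(\delta^2).
\end{equation}
By \eqref{eq:smean}, $B(x^+,s)\le\sum_k(k-1)s_k\le\delta-\delta\theta+O(\delta^2)$. Since $N(x^+,Tq)\le1$ and $\theta\ge1/\Delta$, we get
\[
N(\hat y,q)\le N(y,q)\le1-\delta/\Delta+O_\Delta(\delta^2)\le1
\]
once $\delta$ is below a threshold that depends only on $\Delta$. Thus $\kappa\ge0$.

\emph{The inequality \eqref{eq:sub}.} Primes denote quantities attached to $q'$, and $o$ stands for $o(\|q'-q\|)$. The vector $y-\hat y$ is non-negative and vanishes on the support of $Tq$, and $\ip{\mathbf 1}{Tq'-Tq}=0$. The induction hypothesis and the Lipschitz property of $T$ therefore give
\[
J_{t-1}(Tq')-J_{t-1}(Tq)\ge\ip{y}{Tq'-Tq}-o\ge\ip{x}{Tq'-Tq}-o .
\]
We have $\ip{x}{s'}\le\delta\theta'x_1$. We also have $\ip{x}{s}=\delta\theta x_1$, because $x$ is constant on $\{k\le j\}$. Hence
\[
J_t(q')-J_t(q)\ge\delta(\theta'-\theta)(1-x_1)+\ip{x}{\tilde q'-\tilde q}-o .
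\]
Moreover, $\ip{x}{\tilde q'-\tilde q}=\ip{A_\theta x}{q'-q}-\delta(\theta'-\theta)B(x,q')$. So
\[
J_t(q')-J_t(q)\ge\ip{A_\theta x}{q'-q}+\delta(\theta'-\theta)\big(1-N(x,q')\big)-o .
\]
As $N(x,q)=1$, the middle term is $O_\Delta(\|q'-q\|^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
A continuous function on $[0,1]$ whose lower right derivative is everywhere at least $c$ has total increment at least $c$. Applying this along a segment $[b,a]\subset\mathcal S$, we obtain from \eqref{eq:sub} that
\begin{equation}\label{eq:mv}
J_t(a)-J_t(b)\ge\inf_{v\in[b,a]}\ip{A_{\theta(v)}x^t(v)}{a-b}.
\end{equation}
Take $a=q'$ and $b=q$. Each vector $w=A_{\theta(v)}x^t(v)$ lies in $\mathcal C$ and has $w_1\le1$. Summation by parts gives
\[
\ip{w}{q-q'}=\sum_{i<\Delta}(w_i-w_{i+1})\big(Q_i(q)-Q_i(q')\big)\le\max_i\,[Q_i(q)-Q_i(q')]_+ .
\]
Letting $t\to\infty$ finishes the proof.
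\end{proof}

\section{Limit inequalities for myopic algorithms}\label{app:limit}

We prove Theorem~\ref{thm:opt}. Fix $\Delta$, $\delta\le\delta_0(\Delta)$ and a myopic algorithm $\mathcal A$. In this appendix, $O(\cdot)$ without a subscript has an absolute constant, and $o(\cdot)$ refers to $n\to\infty$ with $\Delta,\delta$ fixed.

\paragraph{Revealing one edge at a time.} Call an unpaired half-edge \emph{pending} if its node is active or blocked. When none is pending, the algorithm selects a node. Otherwise we take a pending half-edge, from the active node if possible, and pair it with a uniformly chosen other unpaired half-edge. The pairing is a \emph{hit} if the first half-edge belongs to the active node, and a \emph{release} if it belongs to a blocked node. A hit that lands on an unexplored node blocks it. A release that lands on an unexplored node lowers its degree by one, where the degree now means the number of unpaired half-edges.

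At each selection, the pairs already formed are exactly the edges that a myopic algorithm may see. This procedure therefore has the law of the run of $\mathcal A$ on $\mathrm{CM}_n(d_n)$. By (A) the maximum degree $d_{\max}$ is $o(\sqrt n)$, so at most $d_{\max}^2=o(n)$ half-edges are pending at any time.

Time $\ell$ is the instant just after the $\ell$-th pairing. Let $M_0=(\lambda+o(1))n$ be the total degree. For $i<\Delta$, let $W_i(\ell)$ be the total degree of the unexplored nodes of degree at most $i$. Define $q(\ell)\in\mathcal S$ by $Q_i(q(\ell))=W_i(\ell)/(M_0-2\ell)$ for $i<\Delta$. The \emph{class} of an unexplored node is the minimum of its degree and $\Delta$.

Put $M_r=(1-2\delta)^rM_0$, $\ell_r=\lfloor(M_0-M_r)/2\rfloor$ and $q^r=q(\ell_r)$. Let $R$ be the least integer with $(1-2\delta)^R\le\delta$. For $r<R$, \emph{block} $r$ is the interval $[\ell_r,\ell_{r+1}]$, of length $\delta M_r+O(1)$. The sum of $[\text{degree}-\Delta]_+$ over unexplored nodes never increases. Let $h_r$ be its decrease during block $r$. By (A),
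\begin{equation}\label{eq:h}
\Delta\sum_{r<R}h_r\le M_0\sum_{k>\Delta}k\pi_k+o(n).
\end{equation}

\paragraph{One block.} Fix $r<R$, and write $q=q^r$ and $\theta=\theta(q)$. For $\ell$ in the block, let $u=\ell-\ell_r$ and let $F(\ell)$ be the number of hits since time $\ell_r$. At most one non-isolated node is selected between consecutive pairings, so each $W_i$ changes by at most $2\Delta$ per unit time. Given the past, each pairing in the block thus lands on class $k$ with probability $q_k+O_\Delta(\delta)+o(1)$, and on a pending half-edge with probability $o(1)$.

By Azuma's inequality and a union bound over $\ell$, the numbers of hits and of releases that have landed on class $k$ in the block by time $\ell$ are
\[
F(\ell)q_k\qquad\text{and}\qquad(u-F(\ell))q_k,
\]
up to errors $O_\Delta(\delta^2M_r)+o_\proba(n)$ that are uniform in $\ell$. Only $o_\proba(n)$ pairings land on pending half-edges. Below, $\mathcal E_r$ denotes any error which is, uniformly in $\ell$,
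\[
O(\Delta h_r)+O_\Delta(\delta^2M_r)+o_\proba(n).
\]

A hit on a node of degree $k$ creates $k-1$ pending half-edges. So, up to $o_\proba(n)$, the total number $u$ of pairings equals the sum of the degrees of the nodes that were hit. This sum exceeds the sum of their classes by at most $h_r$. It follows that
\begin{equation}\label{eq:F}
F(\ell)=\theta u+O(h_r)+O_\Delta(\delta^2M_r)+o_\proba(n).
\end{equation}
The number of nodes blocked since $\ell_r$ and the total degree of the nodes selected since $\ell_r$ are both $F(\ell)+o_\proba(n)$. In particular, the number of nodes blocked during the block is
\begin{equation}\label{eq:nr}
n_r=\delta\theta M_r+\mathcal E_r .
\end{equation}

Fix $i<\Delta$. Let $Z_i(\ell)$ be the total degree of the nodes selected since $\ell_r$ that had degree greater than $i$ when selected. Selections lower $W_i$ by $F(\ell)-Z_i(\ell)+o_\proba(n)$. Any pairing that lands on a node of degree $k$ removes $k$ half-edges from degree $k$, and a release also adds $k-1$ half-edges to degree $k-1$. At most $h_r$ releases land on nodes of degree above $\Delta$. The pairings therefore change $W_i$ by
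\[
-u\sum_{k\le i}kq_k+(u-F(\ell))\sum_{k\le i}kq_{k+1}+\mathcal E_r .
\]
Using \eqref{eq:F} and writing $g_i=Q_i(L_\theta q)-\theta$, we obtain
\begin{equation}\label{eq:W}
W_i(\ell)=W_i(\ell_r)+ug_i+Z_i(\ell)+\mathcal E_r .
\end{equation}
Since $W_i$ and $Z_i$ are non-negative,
\begin{equation}\label{eq:step}
W_i(\ell_{r+1})\ge M_r[Q_i(q)+\delta g_i]_++\mathcal E_r=M_{r+1}Q_i(Tq)+\mathcal E_r .
\end{equation}

For DG the reverse inequality also holds, by the usual reflection argument for priority queues. If $Z_i(\ell_{r+1})=0$, it follows directly from \eqref{eq:W}. Otherwise, let $\ell$ be the last time in the block with $Z_i(\ell+1)>Z_i(\ell)$. DG selects a node of degree above $i$ only when $W_i=0$, so $W_i(\ell+1)\le2\Delta$. Subtracting \eqref{eq:W} at time $\ell+1$ from \eqref{eq:W} at time $\ell_{r+1}$ gives
\[
W_i(\ell_{r+1})\le\delta M_r[g_i]_++\mathcal E_r\le M_{r+1}Q_i(Tq)+\mathcal E_r .
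\]

\paragraph{Summing over blocks.} Proposition~\ref{prop:mono}, \eqref{eq:nr} and \eqref{eq:step} give
\[
M_rJ(q^r)=\delta\theta(q^r)M_r+M_{r+1}J(Tq^r)\le n_r+M_{r+1}J(q^{r+1})+\mathcal E_r ,
\]
and for DG the reverse inequality holds too. Sum over $r<R$ and use \eqref{eq:h} and $\sum_r\delta^2M_r\le\delta M_0$. We have $M_R\le\delta M_0$, so at most $\delta M_0+1$ nodes are blocked after time $\ell_R$. Also $J(q^0)\to J(\bar\pi)$. The total number of blocked nodes is $n-\sigma_{\mathcal A}(G)$, and so
\begin{equation}\label{eq:final}
\frac{n-\sigma_{\mathcal A}(G)}{M_0}\ge J(\bar\pi)-\xi-o_\proba(1),\qquad
\Big|\frac{n-\sigma_{\DG}(G)}{M_0}-J(\bar\pi)\Big|\le\xi+o_\proba(1),
\end{equation}
where $\xi=C\sum_{k>\Delta}k\pi_k+C_\Delta\delta$, with $C$ absolute and $C_\Delta$ depending only on $\Delta$.

The second bound shows that the values $J(\bar\pi)$ for two choices of $(\Delta,\delta)$ differ by at most the sum of the corresponding $\xi$. Since $\xi$ can be made arbitrarily small, there is a unique number $\beta(\pi)$ such that
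\begin{equation}\label{eq:beta}
|\beta(\pi)-J_{\Delta,\delta}(\bar\pi)|\le C\sum_{k>\Delta}k\pi_k+C_\Delta\delta\qquad\text{for all }\Delta\text{ and all }\delta\le\delta_0(\Delta).
\end{equation}
The law $\bar\pi$ is itself the size-biased version of a degree law, so \eqref{eq:beta} applied to $\bar\pi$ shows that the inner limit in the theorem exists. Applied to $\pi$, it identifies the outer limit as $\beta(\pi)$. Parts (i) and (ii) now follow from \eqref{eq:final}.

Under (A), the configuration model is simple with probability bounded away from zero \cite{Jan}, and it is uniform conditionally on being simple. Both parts thus transfer to uniform simple graphs, after extending the rule arbitrarily to multigraphs. Finally, $G(n,\lambda/n)$ is uniform given its degrees, and these satisfy (A) in probability with a Poisson limit. Conditioning on them completes the proof. \qed

\section{The gain from discarding}\label{app:discard}

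We prove Theorem~\ref{thm:discard}.

\paragraph{Reduction to the core.} We use the following description of the Karp-Sipser core of $G(n,\lambda/n)$ for $\lambda>e$ (\cite{AFP}; see also \cite{GKSS}). Given its node set and degrees, it is a uniform simple graph. Its number $M$ of half-edges satisfies $M/n\xrightarrow{\proba}\mu$ for some $\mu>0$. Its empirical degree law converges in probability to a Poisson law of some parameter $z>0$, conditioned to be at least two.

Second moments converge as well, because degrees in the core are bounded by degrees in $G$. From now on $\pi$ is the size-biased law of the core, $m$ is its mean, and $\theta=1/m$. Then $\pi_1=0$ and
\begin{equation}\label{eq:core}
\pi_k=\frac{z^{k-1}}{(k-1)!\,(e^z-1)}\quad(k\ge2),\qquad (m-1)\pi_2=\Big(\frac{z/2}{\sinh(z/2)}\Big)^2<1 .
\end{equation}

As in Appendix~\ref{app:limit}, we may replace the core by a configuration model. Let $\varepsilon<\pi_K$. Among the half-edges of the surviving nodes, those paired with deleted nodes form a uniform subset of relative size $\varepsilon+o_\proba(1)$, and the others remain uniformly paired. So step 2 of DGD leaves a configuration model with $((1-\varepsilon)^2+o_\proba(1))M$ half-edges, which satisfies (A) in probability. Its size-biased law $\pi^\varepsilon$ is the law of $1+\mathrm{Bin}(D-1,1-\varepsilon)$, where $D$ has law $(\pi-\varepsilon e_K)/(1-\varepsilon)$ and $e_K$ is the unit mass at $K$. Expanding in $\ell^1$,
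\begin{equation}\label{eq:thin}
\pi^\varepsilon=\pi+\varepsilon\,(2\pi+L_0\pi-e_K)+O(\varepsilon^2).
\end{equation}
DG and DGD agree until the core is reached. Counting the core nodes that each of them excludes, Theorem~\ref{thm:opt} gives $(\sigma_{\mathrm{DGD}}-\sigma_{\DG})/n\xrightarrow{\proba}\mu\Gamma$, where
\[
\Gamma=\beta(\pi)-\varepsilon/K-(1-\varepsilon)^2\beta(\pi^\varepsilon).
\]
We must find $K$ and $\varepsilon$ with $\Gamma>0$.

Below, $K$ is fixed and $o(\cdot)$ refers to $\varepsilon\to0$. Take $\Delta=\lceil\ln^2(1/\varepsilon)\rceil$. Take $\delta=\varepsilon/r$, with the integer $r$ so large that $\delta\le\delta_0(\Delta)$ and every term $O_\Delta(\delta)$ below is at most $\varepsilon^2$. Then $\Delta^3\varepsilon\to0$, and the tails $\sum_{k\ge\Delta}k^2\pi_k$ and $\sum_{k\ge\Delta}k^2\pi^\varepsilon_k$ are $o(\varepsilon)$.

\paragraph{Step 1: the gain in terms of a marginal cost.} Let $a=T^r\bar\pi$, and let $b\in\mathcal S$ be the truncation of $\pi^\varepsilon$. In $\ell^1$, each application of $T$ moves a vector by $O(\Delta\delta)$, and the maps $q\mapsto\theta(q)$ and $q\mapsto L_{\theta(q)}q$ are $O(\Delta^2)$-Lipschitz. Summing $r$ steps, we get
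\[
J(\bar\pi)=\varepsilon\theta+(1-2\varepsilon)J(a)+o(\varepsilon),\qquad a=\bar\pi+\varepsilon(2\bar\pi+L_\theta\bar\pi)-s^*+o(\varepsilon),
\]
where $s^*\ge0$ has mass $\varepsilon\theta+o(\varepsilon)$. By \eqref{eq:beta} and \eqref{eq:thin},
\begin{align*}
\Gamma&=\varepsilon\theta-\varepsilon/K+(1-2\varepsilon)\big(J(a)-J(b)\big)+o(\varepsilon),\\
a-b&=\varepsilon e_K-\varepsilon\theta\,(k\bar\pi_{k+1})_k-s^*+o(\varepsilon).
\end{align*}
Let $v\in[b,a]$ and $x=x^t(v)$ with $t\ge1$. Since $\|v-\bar\pi\|_1=O(\Delta\varepsilon)$, we have $N(x,\bar\pi)=1+o(1)$. As $x\in\mathcal C\cap[0,1]^\Delta$,
\[
\ip{A_{\theta(v)}x}{a-b}\ge\varepsilon x_K-\varepsilon\theta\big(B(x,\bar\pi)+x_1\big)-o(\varepsilon)=\varepsilon(x_K-\theta)-o(\varepsilon),
\]
uniformly in $v$ and $t$. We will find $c>0$ and $K$ such that, for all small $\varepsilon$,
\begin{equation}\label{eq:goal}
K\,x^t(v)_K\ge1+c\qquad\text{for all }v\in[b,a]\text{ and }t>1+1/\delta .
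\end{equation}
Then \eqref{eq:mv}, with $t\to\infty$, gives $\Gamma\ge c\varepsilon/K-o(\varepsilon)$, which is positive for small $\varepsilon$.

\paragraph{Step 2: the start of the trajectory.} Put $q^i=T^iv$ and $\theta_i=\theta(q^i)$. The constants $c_1,c_2,c,\tau$ introduced below are positive and depend only on $\lambda$.

We have $\sum_k k^2|v_k-\pi_k|=o(1)$. Since $\sum_k k^2(L_{\theta(q)}q)_k\le0$ for every $q$, the second moment of $q^i$ grows by a factor at most $(1-2\delta)^{-1}$ per step. It is therefore bounded for $i\delta\le1$. Together with \eqref{eq:smean}, this gives $\sum_k k|q^{i+1}_k-q^i_k|=O(\delta)$ in that range, with a constant depending only on $\lambda$. The inequality in \eqref{eq:core} says that $\theta>(1-\theta)\pi_2$. Hence there are $c_1$ and $\tau\le1/2$ such that
\begin{equation}\label{eq:window}
q_2^i\ge c_1,\qquad \theta_i-(1-\theta_i)q^i_2\ge c_1\qquad\text{whenever }i\delta\le2\tau .
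\end{equation}
In this range $\theta_i\ge c_1$ and $j(q^i)\le2$. By \eqref{eq:T}, as long as $q_1^i\le c_1/4$,
\[
q_1^{i+1}\le\frac{[q_1^i-c_1\delta]_+}{1-2\delta}\le[q_1^i-c_1\delta/2]_+ .
\]
Since $v_1=o(1)$, there is $i_0$ with $i_0\delta=o(1)$ such that, for $i_0\le i\le2\tau/\delta$,
\begin{equation}\label{eq:phase}
q^i_1=0,\qquad j(q^i)=2,\qquad s(q^i)_2=\delta\big(\theta_i-(1-\theta_i)q_2^i\big).
\end{equation}

\paragraph{Step 3: the marginal cost of a large degree.} Write $X^i=x^{t-i}(q^i)$, and let $\kappa_i$ be the constant added to form $X^i$ in \eqref{eq:adj}. In the range of \eqref{eq:phase}, the first two coordinates of $X^i$ have a common value $\alpha_i$.

Let $i_0\le i\le2\tau/\delta-1$ and $y=A_{\theta_{i+1}}X^{i+1}$. Then $y_1-y_2=\delta\theta_{i+1}\alpha_{i+1}$, so
\[
N(\hat y,q^i)=N(y,q^i)-\delta\theta_{i+1}\alpha_{i+1}(1+q_2^i).
\]
By \eqref{eq:N}, $N(y,q^i)=1-\delta+\alpha_{i+1}s(q^i)_2+O_\Delta(\delta^2)$. Inserting \eqref{eq:phase} yields
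\begin{equation}\label{eq:kappa}
\kappa_i=\delta\theta_i\big(1+\alpha_{i+1}q^i_2\big)+O_\Delta(\delta^2).
\end{equation}
In particular, $\alpha_i=y_2+\kappa_i\ge(1-2\delta)\alpha_{i+1}+c_1\delta/2$. Put $i_1=\lfloor\tau/\delta\rfloor$. Iterating at least $\tau/(2\delta)$ times, we find
\[
\alpha_i\ge c_2:=c_1(1-e^{-\tau})/4\qquad\text{for }i_0\le i\le i_1 .
\]
With $c=c_1c_2/4$, equations \eqref{eq:window} and \eqref{eq:kappa} now give $\kappa_i\ge\delta\theta_{i+1}(1+3c)$ for $i_0\le i<i_1$. For these $i$ and all $k\ge2$, the non-negative numbers $U^i_k=kX^i_k$ therefore satisfy
\[
U^i_k\ge(1-\delta k)\,U^{i+1}_k+\delta k(1-\theta_{i+1})\,U^{i+1}_{k-1}+\delta k\theta_{i+1}\,(1+3c).
\]

Consider a Markov chain started from $K$ at time $i_0$. From state $k$ at time $i$, it jumps with probability $\delta k$. A jump kills the chain with probability $\theta_{i+1}\ge c_1$, and otherwise moves it to $k-1$. Stop the chain at time $i_1$ or on reaching $\lfloor K/2\rfloor$. Iterating the last inequality shows that $U^{i_0}_K$ is at least $1+3c$ times the probability that the chain is killed before it stops.

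The chain reaches $\lfloor K/2\rfloor$ with probability at most $(1-c_1)^{K/2}$. It survives above that level until time $i_1$ with probability at most $(1-c_1\delta K/2)^{i_1-i_0}\le e^{-c_1\tau K/4}$. We can thus fix $K\ge4$, depending only on $\lambda$, such that $U_K^{i_0}\ge1+2c$.

For $i<i_0$ we have $j(q^i)\le2$ and $\kappa_i\ge0$, so $X^i_K\ge(1-\delta K)X^{i+1}_K$. Since $i_0\delta=o(1)$,
\[
KX_K^0\ge(1-\delta K)^{i_0}(1+2c)\ge1+c
\]
for small $\varepsilon$. This is \eqref{eq:goal}, and the first assertion of the theorem holds with $\gamma=\mu\Gamma$.

Finally, $\sigma(G)\ge\sigma_{\mathrm{DGD}}(G)$ and $\rho_{\DG}+\gamma\le1$. By Theorem~\ref{thm:opt}(ii), every myopic algorithm satisfies
\[
\mathcal P_{\mathcal A}(G)\le\frac{\rho_{\DG}}{\rho_{\DG}+\gamma}+o_\proba(1)\le1-\gamma+o_\proba(1),
\]
which gives the second assertion. \qed

\end{document}
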